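# Single-Linkage Clustering of Many Data Sequences Attains the Chernoff Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many data sequences single-linkage clustering (SLINK) can cluster from $n$ samples per sequence. The $M$ sequences are i.i.d., come from finitely many unknown distributions, and are compared by maximum mean discrepancy (MMD) or Kolmogorov–Smirnov distance (KSD). We first determine the whole SLINK dendrogram up to an error $O(n^{-1/2})$, uniformly in $M$, the distributions and the dimension. It is the dendrogram of a family of Kullback–Leibler balls. It follows that, when each cluster has one distribution, SLINK succeeds as soon as $n>(1+\epsilon)\ln M/\chi_H$, where $\chi_H$ is the smallest Chernoff information between clusters. No algorithm can improve this constant, even if it knows the distributions. We then show that the sequential algorithm SLINK-SEQ, with a fixed universal threshold constant, stops at this optimal length. For clusters with several distributions, its error probability tends to zero as $M\to\infty$ if $\chi_I<\chi_H$, and to one if $\chi_I>\chi_H$. This is the known condition $d_I<d_H$ with the distance replaced by Chernoff information.

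## I. Introduction

We study the grouping of $M$ independent and identically distributed (i.i.d.) data sequences into $K$ clusters according to their unknown distributions. In the fixed sample size (FSS) setting, each sequence has length $n$. In the sequential setting, the algorithm chooses a common length $N$ from the data.

Exponential consistency is known for $k$-medoids clustering [2], [4] and linkage-based clustering [3] when the largest cluster diameter $d_L$ is below the smallest inter-cluster distance $d_H$. Singh, Rajagopalan and Bhashyam [1] observed that SLINK needs only $d_I<d_H$, where $d_I$ is the widest gap inside a cluster. They also introduced SLINK-SEQ, which stops when its clusters are $C/\sqrt n$ apart. These works fix $M$, and their bounds deteriorate as it grows. The bound in [1] has a prefactor $2^M$. A union bound over pairs reduces this to $M^2$ and shows that a length of order $\ln M/(d_H-d_I)^2$ suffices.

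Such bounds treat every additional sequence as another chance of error. For the widest internal gap, however, an additional sequence can also help, because it can fill the gap. This suggests a question: what happens to the empirical $d_I$ when there are many sequences, and how many can SLINK therefore handle?

A benchmark is available from other algorithms. Greenberg and Shomorony [5] showed that, for finite-alphabet Markov sources, the shortest length permitting exact clustering is $\ln M$ divided by the minimum Chernoff information. Their scheme finds large cliques, estimates the sources, and then classifies by relative entropy. They ask whether estimating the sources is necessary, or whether a method based on pairwise distances could reach the limit. Dreveton et al. [6] prove a general Chernoff lower bound and match it in parametric mixtures by likelihood-based iterations. Recent work also treats the optimal rule for finite-alphabet noisy reads [7] and kernel clustering with bandit feedback [8]. We know of no earlier result giving the exact threshold of a nonparametric linkage algorithm for data sequences.

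Our contributions are as follows.

- We show that the empirical distributions of any number of sequences from one source are connected by steps of length $O(n^{-1/2})$. The failure bound decreases with the number of sequences. This yields a finite-sample description of the SLINK dendrogram (Theorems 1 and 2).
- We determine when SLINK succeeds with exponentially many sequences, and prove a converse for all algorithms (Theorems 3 and 4). When $\chi_I<\chi_H$, SLINK attains the Chernoff limit with KSD and with every bounded continuous characteristic kernel. This answers the question of [5] for i.i.d. sources, including continuous ones.
- We show that SLINK-SEQ finds the optimal length by itself, with a constant $C$ that depends on neither $M$ nor the sources (Theorem 5).
- We give an example where SLINK needs bounded length while $k$-medoids fails at lengths of order $\ln M$. In another example, SLINK-SEQ fails although $d_L<d_H$.

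The idea that a large sample fills a level set of a rate function is classical; see Goodman [9] for Gaussian vectors and Pritchard [10] for scaled samples. Penrose [11] studied the longest spanning tree edge of a Gaussian sample in fixed dimension. Theorem 1 is a non-asymptotic, distribution-free counterpart for empirical distributions.

Section II gives the model. Sections III and IV treat the FSS and sequential settings, Section V gives examples, and Section VI concludes. The supporting lemmas are proved in the appendices.

## II. System Model and Preliminaries

### A. Clustering problem setup

There are $J$ distinct distributions $p_1,\dots,p_J$ on a Euclidean space, called *sources*. The true clusters are given by a partition $\mathcal D=\{D_1,\dots,D_K\}$ of the sources, with $2\le K\le J$. Source $a$ generates $m_a\ge1$ sequences, and all sequences are independent. Put $M=\sum_a m_a$ and $m_*=\min_a m_a$.

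Let $Y_i$ be the empirical distribution of the first $n$ samples of sequence $i$. The $Y_i$ belonging to one source form its *cloud*. The error probability $P_e$ is the probability that the output differs from the partition of the sequences induced by $\mathcal D$.

### B. Distances between data sequences

Let $d(p,q)=\|p-q\|=\sup_{\phi\in\mathcal F}|\int\phi\,d(p-q)|$, where $\mathcal F$ is a countable class of bounded measurable functions. The estimated distance between sequences $i$ and $j$ is $d(Y_i,Y_j)$. Distances to and between sets are infima. We write $\mathrm{TV}\in[0,1]$ for total variation and $\mathrm{KL}$ for Kullback–Leibler divergence. The following is assumed throughout.

**Assumption 1.**

- (A1) $d(p,q)\le \mathrm{TV}(p,q)$.
- (A2) For all $p$ and $n$, the empirical distribution $Y$ of $n$ samples from $p$ satisfies $\mathbb E\,d(Y,p)\le n^{-1/2}$.
- (A3) $d(p,q)>0$ whenever $p\ne q$.

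KSD on the line satisfies Assumption 1. Indeed, $\mathbb P[\sqrt n\,d(Y,p)>x]\le2e^{-2x^2}$ by [13], so $\mathbb E[n\,d(Y,p)^2]\le(1+\ln2)/2$.

So does $d=\mathrm{MMD}/\sqrt{2\mathbb G}$ for a continuous characteristic kernel with $0\le k\le\mathbb G$ [12]. Here $\|k(x,\cdot)-k(y,\cdot)\|^2\le2\mathbb G$ gives (A1), and $\mathbb E\,\mathrm{MMD}(Y,p)^2\le\mathbb G/n$ gives (A2). Any bounded kernel can be made nonnegative by adding a constant, which leaves the MMD unchanged.

By (A1), (A2) and McDiarmid's inequality,
$$\mathbb P\big[d(Y,p)>(1+x)/\sqrt n\big]\le e^{-2x^2},\qquad x\ge0.\tag{1}$$

### C. Cluster distances

A finite set is *$x$-connected* if any two of its points are joined by a chain in the set with steps at most $x$. For symmetric weights $v_{ab}$ on pairs of sources, define:

- $H(v)$, the smallest weight between two different clusters;
- $I(v)$, the smallest $x\ge0$ for which every cluster is $x$-connected.

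With $v_{ab}=d(p_a,p_b)$ these are the quantities $d_H$ and $d_I$ of [1]. The same definitions, applied to the $Y_i$ and their true clusters, give $\hat d_H$ and $\hat d_I$.

Let $f_a,f_b$ be the densities of $p_a,p_b$ with respect to $\mu=p_a+p_b$. The Chernoff information is
$$\chi_{ab}=-\inf_{0<s<1}\ln\int f_a^sf_b^{1-s}\,d\mu\ \in(0,\infty].$$
Set $\chi_H=H(\chi)$ and $\chi_I=I(\chi)$. If each cluster has one source, then $\chi_I=0<\chi_H$. Finally, let
$$B_p(\rho)=\{q:\mathrm{KL}(q\|p)\le\rho\}.$$

### D. SLINK and SLINK-SEQ

SLINK starts from singletons and merges a closest pair of clusters until $K$ remain, with ties broken arbitrarily. In the full dendrogram, the *merge height* of two points is the smallest $x$ for which a chain with steps at most $x$ joins them.

Let $\Gamma_n$ be the smallest distance between two output clusters. Each output cluster is $\Gamma_n$-connected, and any other partition into $K$ blocks splits an output cluster. This gives two standard facts.

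- (S1) $\Gamma_n$ is the maximum, over partitions into $K$ blocks, of the smallest distance between blocks.
- (S2) The output is correct if $\hat d_I<\hat d_H$, and incorrect if $\hat d_I>\hat d_H$.

SLINK-SEQ [1] stops at $N=\min\{n:\Gamma_n\ge C/\sqrt n\}$ and returns the SLINK output at that time.

## III. SLINK with Many Sequences in the Fixed Sample Size Setting

### A. The cloud of one source

Fix $p$ and $n$, and write $B[L]=B_p(L/n)$. We use three facts from Lemmas 1 and 3 in Appendix A. For $0\le r'\le r$,
$$\text{every }q\in B[r^2]\text{ is within }\sqrt2\,(r-r')/\sqrt n\text{ of a point of }B[r'^2].\tag{2}$$
For every $L\ge0$,
$$\mathbb P\big[d(Y,B[L])>14/\sqrt n\big]\le e^{-L},\tag{3}$$
$$\mathbb P\big[d(Y,q)\le6/\sqrt n\big]\ge\tfrac14e^{-L}\quad\text{for every }q\in B[L].\tag{4}$$

**Theorem 1.** *Let $Y_1,\dots,Y_m$ be the cloud of any source $p$, for any $n,m\ge1$. Let $t\ge3$, $\lambda=\sqrt{\ln m}$ and $\beta=e^{-t\max\{t,\lambda\}}$.*

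*(a) With probability at least $1-2\beta$, the cloud is $10t/\sqrt n$-connected and all its points are within $6.5t/\sqrt n$ of $B[\ln m]$.*

*(b) For each fixed $q\in B[\ln m]$, with probability at least $1-\beta$ some $Y_i$ is within $3.5t/\sqrt n$ of $q$.*

*Proof.* Let $F$ be the event that every $Y_i$ is within $14/\sqrt n$ of $B[(\lambda+t)^2]$. By (3),
$$\mathbb P[F^c]\le me^{-(\lambda+t)^2}=e^{-t^2-2t\lambda}\le\beta.$$
On $F$, (2) places every $Y_i$ within $(14+\sqrt2t)/\sqrt n\le6.5t/\sqrt n$ of $B[\lambda^2]$. It remains to prove connectivity and (b).

*Case $t\ge\lambda$.* By (1), all points are within $(1+t)/\sqrt n$ of $p$, except with probability $me^{-2t^2}\le\beta$. This gives connectivity.

For (b), Pinsker's inequality gives $d(q,p)\le t/\sqrt{2n}$. By (1), $d(Y_1,p)\le(1+t/\sqrt2)/\sqrt n$ except with probability $\beta$. The two distances sum to at most $3.5t/\sqrt n$.

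*Case $t<\lambda$.* We show that every outlying point has a close neighbour further inside the cloud. Define the *level* of $y$ by
$$r(y)=\min\{r\ge0:\ d(y,B[r^2])\le14/\sqrt n\},$$
with $r(y)=\infty$ if there is no such $r$. The minimum is attained because, by (2), the distance is continuous in $r$. Call $i$ *stranded* if $0<r(Y_i)\le\lambda+t$ and no $Y_j$ of strictly smaller level lies within $10t/\sqrt n$ of $Y_i$.

Condition on $Y_i=y$, where $y$ has level $r\in(0,\lambda+t]$. Put $r'=\max\{r-2t,0\}$, so that $r'<r$ and $r'\le\lambda-t$. By (2), there is $q\in B[r'^2]$ with
$$d(y,q)\le(15+2\sqrt2t)/\sqrt n.$$
Any $Y_j$ within $6/\sqrt n$ of $q$ has level at most $r'$. It also lies within $(21+2\sqrt2t)/\sqrt n\le10t/\sqrt n$ of $y$.

Put $x=t\lambda>9$. By (4), each $Y_j$ with $j\ne i$ independently lies within $6/\sqrt n$ of $q$ with probability at least
$$\tfrac14e^{-(\lambda-t)^2}\ge e^{x}/(4m).$$
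Since $m-1\ge m/2$ and $\ln m\le x^2/9$,
$$\mathbb P[\text{some }i\text{ is stranded}]\le\exp\big(x^2/9-e^x/8\big)\le e^{-x}=\beta.$$

Suppose $F$ holds and no index is stranded. From any point we can then move through strictly decreasing levels, in steps of at most $10t/\sqrt n$, until we reach level $0$. Since $B[0]=\{p\}$, points of level $0$ are within $28/\sqrt n\le10t/\sqrt n$ of each other. This proves (a).

For (b), use (2) to move $q$ into $B[(\lambda-t)^2]$ at a cost of at most $\sqrt2t/\sqrt n$. By (4), some $Y_i$ is within $6/\sqrt n$ of the new point, except with probability $\exp(-e^x/4)\le\beta$. Finally, $6+\sqrt2t\le3.5t$. ∎

**Remark 1.** The order $n^{-1/2}$ cannot be improved for any $m\ge2$. Take the Gaussian kernel and let $p$ be uniform on $[0,R]$. As $R\to\infty$, all pairwise distances $d(Y_i,Y_j)$ tend to $n^{-1/2}$ in probability.

### B. The SLINK dendrogram

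Let $\hat g_{ab}$ be the distance between the clouds of $a$ and $b$. Its deterministic counterpart is
$$g_{ab}=d\Big(B_{p_a}\big(\tfrac{\ln m_a}{n}\big),\,B_{p_b}\big(\tfrac{\ln m_b}{n}\big)\Big).$$
Let $\mathcal G_n(t)$ be the event that every cloud is $10t/\sqrt n$-connected and
$$g_{ab}-13t/\sqrt n\ \le\ \hat g_{ab}\ \le\ g_{ab}+8t/\sqrt n\qquad\text{for all }a\ne b.\tag{5}$$

**Theorem 2.** *For all sources, all $n,m_1,\dots,m_J\ge1$ and all $t\ge3$,*
$$\mathbb P[\mathcal G_n(t)^c]\le2J^2\exp\big(-t\max\{t,\sqrt{\ln m_*}\}\big).$$
*On $\mathcal G_n(t)$, the merge height of any two sequences is within $13t/\sqrt n$ of the merge height of their sources under the weights $g$. Moreover, on this event,*
$$-\frac{13t}{\sqrt n}\le\hat d_I-I(g)\le\frac{10t}{\sqrt n},\qquad|\hat d_H-H(g)|\le\frac{13t}{\sqrt n}.\tag{6}$$

*Proof.* Theorem 1(a), applied to each source, gives connectivity and the lower bound in (5). For each pair $a\ne b$, fix a point in each ball so that the two points are at distance at most $g_{ab}+t/\sqrt n$. Theorem 1(b), applied to both points, gives the upper bound. The union bound contributes the factor $2J+J(J-1)\le2J^2$.

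On $\mathcal G_n(t)$, a chain of sequences with steps at most $x$ induces a chain of sources with $g$-steps at most $x+13t/\sqrt n$. Conversely, take a chain of sources with $g$-steps at most $x$. By passing through their clouds, we can join any two sequences of the end sources with steps at most $x+10t/\sqrt n$. This proves the claim about merge heights.

The same argument inside each true cluster proves the first part of (6). The second part follows from (5). ∎

**Remark 2.** Since $g_{ab}\le d(p_a,p_b)$, we have, whatever the number of sequences,
$$\mathbb P\big[\hat d_I>d_I+10t/\sqrt n\big]\le2J^2e^{-t^2}.$$
The diameter has no such property. By Theorem 1, the diameter of a cloud follows that of its ball, which grows with $m_a$.

### C. The threshold for exact clustering

**Assumption 2.** The sources and $\mathcal D$ are fixed, $M\to\infty$, and $\ln m_*/\ln M\to1$.

This holds, for example, if each source generates a fixed fraction of the sequences. Define
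$$\gamma_{ab}(\rho)=d\big(B_{p_a}(\rho),B_{p_b}(\rho)\big),\qquad d_I(\rho)=I(\gamma(\rho)),\qquad d_H(\rho)=H(\gamma(\rho)).$$
At $\rho=0$ we recover $d_I$ and $d_H$. By (2), changing one radius from $\rho$ to $\rho'$ changes the distance between two balls by at most $\sqrt2\,|\sqrt\rho-\sqrt{\rho'}|$. In particular, these functions are continuous.

Lemma 4 in Appendix B shows that $\gamma_{ab}(\rho)=0$ exactly when $\rho\ge\chi_{ab}$. Hence
$$d_I(\rho)=0\iff\rho\ge\chi_I,\qquad d_H(\rho)>0\iff\rho<\chi_H.\tag{7}$$

**Theorem 3.** *Under Assumption 2, let $\ln M/n\to\rho\in[0,\infty)$.*

*(a) SLINK has $P_e\to0$ if $d_I(\rho)<d_H(\rho)$, and $P_e\to1$ if $d_I(\rho)>d_H(\rho)$.*

*(b) In particular, $P_e\to0$ whenever $\chi_I\le\rho<\chi_H$.*

*(c) If $\chi_I<\rho<\chi_H$, then with probability tending to one the true clusters are the components of the graph joining $i$ and $j$ when $d(Y_i,Y_j)\le30/\sqrt n$.*

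*Proof.* We have $n\to\infty$, $\mathbb P[\mathcal G_n(3)]\to1$ and $g_{ab}\to\gamma_{ab}(\rho)$. By (6), $\hat d_I\to d_I(\rho)$ and $\hat d_H\to d_H(\rho)$ in probability. Now (S2) gives (a), and (7) gives (b).

In (c), every pair with $\chi_{ab}\le\chi_I$ has $g_{ab}=0$ for large $M$. Hence $I(g)=0$, and $\hat d_I\le30/\sqrt n$ on $\mathcal G_n(3)$. Meanwhile $\hat d_H$ has a positive limit. ∎

The rule in (c) uses neither $K$ nor a lower bound on $d_H$.

We next show that no algorithm can pass $\chi_H$. Related FSS converses appear in [5], [6]. We include a proof that covers general distributions and stopping times. It uses the label-swapping argument familiar from community detection [14].

**Theorem 4.** *Under Assumption 2, let $\chi_H<\infty$ and $0<\epsilon<1$, and present the sequences in uniformly random order. Consider any algorithm with a common stopping time $N$, even one that knows the sources, the $m_a$ and $\mathcal D$. Then*
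$$\mathbb P\big[\text{the output is correct and }N\le(1-\epsilon)\ln M/\chi_H\big]\to0.$$

*Proof.* It suffices to treat algorithms that see $n=\lfloor(1-\epsilon)\ln M/\chi_H\rfloor$ samples per sequence. Choose $a,b$ in different clusters with $\chi_{ab}=\chi_H$. By Lemma 4, there is $q\in B_{p_a}(\chi_H)\cap B_{p_b}(\chi_H)$.

The statistic $\Lambda=\sum_{l=1}^n\ln(f_a/f_b)(X_l)$ is finite $q^n$-almost surely. Let $\theta$ be a median of it under $q^n$, and put
$$A_-=\{-\infty<\Lambda\le\theta\},\qquad A_+=\{\theta\le\Lambda<\infty\}.$$
By the law of large numbers, $dq^n/dp_a^n$ and $dq^n/dp_b^n$ are at most $e^{n(1+\epsilon)\chi_H}$ with $q^n$-probability tending to one. Therefore, for large $M$,
$$\min\{p_a^n(A_-),\,p_b^n(A_+)\}\ge\tfrac14M^{-(1-\epsilon^2)}.\tag{8}$$

Reveal the source labels of all sequences from sources other than $a$ and $b$, and of one randomly chosen sequence from $a$. The remaining labels are uniform subject to their counts, and the correct clustering determines them.

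Let $R$ count the unrevealed pairs consisting of an $a$-sequence in $A_-$ and a $b$-sequence in $A_+$. By (8), $R$ is a product of two binomial variables with diverging means, so $R\to\infty$ in probability. Swapping the labels of such a pair does not decrease the likelihood. Thus the true labelling has posterior probability at most $1/(R+1)$.

For any guess and any $u>0$, the probability that the guess is correct and has posterior probability at most $1/(u+1)$ is at most $1/(u+1)$. The success probability is therefore at most $\mathbb P[R<u]+1/(u+1)$. Let $M\to\infty$ and then $u\to\infty$. ∎

**Remark 3.** If $\chi_I<\chi_H$, Theorems 3 and 4 show that SLINK succeeds at rates $\rho$ arbitrarily close to the limit $\chi_H$. If $\chi_I>\chi_H$, then (7) and continuity show that it fails on an interval of rates just below $\chi_H$.

## IV. Optimality of SLINK-SEQ

The analysis in [1] fixes $M$ and lets $C\to\infty$, which gives $\mathbb E[N]\sim C^2/d_H^2$. We fix $C$ and let $M\to\infty$.

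For a partition $\Pi$ of the sources into $K$ blocks, let $\chi(\Pi)$ be the smallest Chernoff information between blocks. Put $\chi^*=\max_\Pi\chi(\Pi)$, and read $1/\infty$ as $0$.

**Theorem 5.** *Under Assumption 2, run SLINK-SEQ with any fixed $C>30$.*

*(a) With probability tending to one, the output is induced by a partition $\Pi$ of the sources with $\chi(\Pi)=\chi^*$. Moreover, $N/\ln M\to1/\chi^*$ in probability and in mean.*

*(b) If $\chi_I<\chi_H$, then $P_e\to0$ and $\mathbb E[N]/\ln M\to1/\chi_H$. In the setting of Theorem 4, no algorithm with $P_e\to0$ has a smaller limit.*

*(c) If $\chi_I>\chi_H$, then $P_e\to1$.*

For the unnormalized MMD, the condition on $C$ reads $C>30\sqrt{2\mathbb G}$.

*Proof.* Fix $\rho\in(0,\chi^*)$ larger than every $\chi_{ab}$ that is below $\chi^*$. Let $n_1=\lceil\ln M/\rho\rceil$.

We first bound $N$ from above. Take a maximizing partition, and let $\eta$ be the smallest $\gamma_{ab}(\rho)$ between its blocks. By Lemma 4, $\eta>0$. For $n\ge n_1$, all radii $\ln m_a/n$ are at most $\rho$, so $g_{ab}\ge\eta$ between these blocks.

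Take $t=\eta\sqrt n/26$, which exceeds $3$ for large $M$. On $\mathcal G_n(t)$, (5) and (S1) give $\Gamma_n\ge\eta/2$, and $\eta/2\ge C/\sqrt n$ for large $M$. Hence
$$\mathbb P[N>n]\le2J^2e^{-\eta^2n/676}\quad(n\ge n_1),\qquad\text{so}\quad\mathbb E(N-n_1)_+\to0.\tag{9}$$

We next rule out early stopping. By Theorem 2, the events $\mathcal G_n(3)$ hold for all $n\le n_1$, except with probability at most
$$2J^2n_1e^{-3\sqrt{\ln m_*}}\to0.$$
Suppose they all hold and $N\le n_1$. Since $\Gamma_N>30/\sqrt N$, the output splits no cloud. It is therefore induced by a partition $\Pi$ of the sources.

For $a,b$ in different blocks of $\Pi$, (5) at time $N$ gives
$$\gamma_{ab}(\ln m_*/N)\ \ge\ g_{ab}\ \ge\ \Gamma_N-24/\sqrt N\ >\ 0.$$
By Lemma 4,
$$\chi^*\ \ge\ \chi(\Pi)\ >\ \frac{\ln m_*}{N}\ \ge\ \frac{\ln m_*}{n_1}.\tag{10}$$
The right side tends to $\rho$. By the choice of $\rho$, this forces $\chi(\Pi)=\chi^*$ for large $M$. Inequality (10) also gives $N>\ln m_*/\chi^*$. Combining this with (9) and letting $\rho\uparrow\chi^*$ proves (a).

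Every partition into $K$ blocks other than $\mathcal D$ splits a true cluster, and so has $\chi(\Pi)\le\chi_I$. If $\chi_I<\chi_H$, then $\mathcal D$ is the unique maximizer. Part (b) now follows from (a) and Theorem 4.

Finally, let $\chi_I>\chi_H$. If $\chi^*>\chi_H$, then (a) excludes $\mathcal D$. Otherwise $\ln M/N\to\chi_H<\infty$ in probability. Since $\mathcal G_N(3)$ holds with probability tending to one, (6) and (7) give, at time $N$,
$$\hat d_I\to d_I(\chi_H)>0,\qquad\hat d_H\to d_H(\chi_H)=0.$$
By (S2), the output is incorrect with probability tending to one. ∎

**Remark 4.** When $J=K$, there is also a fixed-confidence rule that does not depend on $M$. Stop when $\Gamma_n>10t_n/\sqrt n$, where $t_n^2=\max\{9,\ln(4Kn^2/\delta)\}$. An error requires a split cloud. Theorem 1 therefore gives
$$P_e\le\sum_n2Ke^{-t_n^2}\le\delta$$
for all sources and all $m_a$. Since $t_n/\sqrt n\to0$, the proof of (9) still applies. Under Assumption 2, $\mathbb E[N]\le(1/\chi_H+o(1))\ln M$.

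## V. Examples

The following values are calculated, not simulated. Assumption 2 is in force.

**Example 1 (Gaussian sources).** For unit-variance Gaussians with means $\Delta$ apart, $\chi=\Delta^2/8$. With the five sources of [1, Example 3], whose means are $0,\dots,4$, the optimal length is $8\ln M$. Both SLINK and SLINK-SEQ attain it. The exponent $2.664\times10^{-3}$ proved in [1] would certify about $750\ln M$, even with the prefactor reduced to $M^2$.

With the sources of [1, Example 1], $\chi_I=0.15^2/8$ and $\chi_H=0.25^2/8$. SLINK-SEQ therefore succeeds with $\mathbb E[N]\sim128\ln M$.

**Example 2 (the two conditions differ).** Use KSD and $K=2$. Let $p_1,p_2,p_3$ be Bernoulli with means $0$, $0.3$ and $0.7$. Then
$$\chi_{12}=-\ln0.7,\qquad\chi_{23}=-\ln(2\sqrt{0.21}),\qquad\chi_{13}=-\ln0.3.$$

| Partition | $d_I=d_L$ | $d_H$ | $\chi_I$ | $\chi_H$ |
|---|---|---|---|---|
| $\{p_1,p_2\},\{p_3\}$ | 0.3 | 0.4 | 0.357 | 0.087 |
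| $\{p_1\},\{p_2,p_3\}$ | 0.4 | 0.3 | 0.087 | 0.357 |

The first partition satisfies $d_L<d_H$, and SLINK returns it when $n/\ln M\to\infty$. However, SLINK returns the second partition when $n\sim5\ln M$. So does SLINK-SEQ for every fixed $C>30$. Each statement holds with probability tending to one.

**Example 3 (comparison with $k$-medoids).** Use KSD and $J=K=2$, with
$$p_1=\tfrac23\delta_1+\tfrac13\delta_3,\qquad p_2=\tfrac12\delta_2+\tfrac12\delta_4.$$
At the points $1,2,3$, empirical distribution functions from the two sources have the forms $(u,u,1)$ and $(0,v,v)$. Since $u+|u-v|+(1-v)\ge1$, we always have $\hat d_H\ge1/3$. By Theorem 1, SLINK has $P_e\le4e^{-3\sqrt{\ln m_*}}$ for every $n>900$.

Now let $1400\le n\le0.9\ln M$. Let $\bar e_a$ be the average distance from the points of cloud $a$ to $p_a$. A medoid minimizes the average distance to the points of its cloud, and this minimum is at most $2\bar e_a$. The medoid is therefore within $3\bar e_a$ of $p_a$. By (A2) and Chebyshev's inequality, $3\bar e_a<1/12$ with probability tending to one.

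Since $m_13^{-n}\to\infty$, with probability tending to one some sequence from $p_1$ has $Y_i=\delta_3$. Its distances to $p_1$ and $p_2$ are $2/3$ and $1/2$, so it is strictly closer to the wrong medoid. Thus, with probability tending to one, the true clustering is not a fixed point of the $k$-medoids iteration.

## VI. Conclusions

With many sequences, SLINK behaves like single linkage applied to Kullback–Leibler balls around the sources. Whether two such balls meet depends only on Chernoff information, and not on the distance used. For this reason SLINK and SLINK-SEQ reach the optimal length $\ln M/\chi_H$ when $\chi_I<\chi_H$, without estimating a likelihood ratio.

The numerical constants are not optimized, and the $o(\ln M)$ terms depend on the sources and the distance. The asymptotic results keep the number of sources fixed and leave open the boundary cases $\chi_I=\chi_H$ and $d_I(\rho)=d_H(\rho)$. The converse concerns a common length for all sequences and does not cover bandit sampling. An extension to the Markov sources of [5] would be a natural next step.

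## Appendix A: Empirical Distributions and Kullback–Leibler Balls

The balls are separable in total variation, so all distances to them are measurable. Fix $p$ and $n$, and put
$$w(L)=\max\{2,\ L/\sqrt n+\sqrt{L/2}\}.$$

**Lemma 1.** *Let $0\le L<L'$ and $q\in B[L']$. There is $\tilde q\in B[L]$ with*
$$d(q,\tilde q)\le\frac{L'-L}{\max\{L',\sqrt{2nL'}\}}.$$
*This bound is at most $\sqrt2(\sqrt{L'}-\sqrt L)/\sqrt n$. If $L'=L+w(L)$, it is at most $1.5/\sqrt n$.*

*Proof.* Take $\tilde q=(L/L')q+(1-L/L')p$, which lies in $B[L]$ by convexity. By (A1) and Pinsker's inequality,
$$d(q,\tilde q)\le(1-L/L')\min\{1,\sqrt{L'/(2n)}\},$$
which is the stated bound. The first consequence uses $\sqrt L+\sqrt{L'}\le2\sqrt{L'}$.

For the second, if $w(L)=2$ then $L'\ge2$, and the bound is at most $1/\sqrt n$. Otherwise the two summands of $w(L)$ contribute at most $1/\sqrt n$ and $1/(2\sqrt n)$. ∎

The next lemma records properties of the standard exponential tilt of $q$ towards $p$.

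**Lemma 2.** *Let $\kappa=\mathrm{KL}(q\|p)<\infty$, $\ell=\ln(dq/dp)$ and $0<s\le1/2$. Put $Z=\mathbb E_qe^{-s\ell}$ and $dq'=Z^{-1}e^{-s\ell}dq$. Then*
$$\mathrm{KL}(q'\|p)\le-\frac{\ln Z}{s}\le\kappa,\qquad d(q,q')\le s\big(\kappa+\sqrt{\kappa/2}\big).$$

*Proof.* Since $Z=\mathbb E_p(dq/dp)^{1-s}$, Jensen's inequality gives $e^{-s\kappa}\le Z\le1$. From
$$0\le\mathrm{KL}(q'\|q)=-s\,\mathbb E_{q'}\ell-\ln Z$$
we get $\mathbb E_{q'}\ell\le-(\ln Z)/s$. Substituting this into $\mathrm{KL}(q'\|p)=(1-s)\mathbb E_{q'}\ell-\ln Z$ proves the first claim.

Since $Z\le1$,
$$\mathrm{TV}(q,q')=\mathbb E_q(1-e^{-s\ell}/Z)_+\le s\,\mathbb E_q\ell_+=s(\kappa+\mathbb E_q\ell_-).$$
Finally, $x\ln(1/x)\le1-x$ gives $\mathbb E_q\ell_-\le\mathrm{TV}(q,p)\le\sqrt{\kappa/2}$. ∎

**Lemma 3.** *Inequalities (3) and (4) hold for all $p$, $n$ and $L\ge0$.*

The proof of (3) conditions on the bad event, as in Marton's method [15], and averages the successive conditional laws, as in Dupuis and Ellis [16]. We combine these ideas with tilting and exchangeability to obtain accuracy $n^{-1/2}$.

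*Proof of (3).* Let $A=\{d(Y,B[L])>14/\sqrt n\}$, and suppose that $p^n(A)>e^{-L}$. Let $(X_1,\dots,X_n)$ have the exchangeable law $\nu=p^n(\cdot\mid A)$, and let $Y$ be its empirical distribution.

Let $\nu_j$ be the conditional law of $X_j$ given $X_1,\dots,X_{j-1}$. Put $\ell_j=\ln(d\nu_j/dp)$ and $\kappa_j=\mathrm{KL}(\nu_j\|p)$. Factoring the density of $\nu$, and using the chain rule, gives
$$\sum_j\ell_j(X_j)=\ln\frac1{p^n(A)}<L\quad\text{a.s.},\qquad\sum_j\mathbb E\kappa_j<L.$$
Apply Lemma 2 to each $\nu_j$ with $s=1/w(L)$, obtaining $Z_j$ and $\nu_j'$. Let $\bar\nu=\frac1n\sum_j\nu_j$ and $\bar\nu'=\frac1n\sum_j\nu_j'$.

*Step 1: $\bar\nu'$ is near the ball.* The product $W=\prod_je^{-s\ell_j(X_j)}/Z_j$ has mean one, because each factor has conditional mean one. So $W\le e$ with probability at least $1-1/e$. On that event, convexity and Lemma 2 give
$$n\,\mathrm{KL}(\bar\nu'\|p)\le-\frac1s\sum_j\ln Z_j\le L+w(L).$$
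Lemma 1 then gives $d(\bar\nu',B[L])\le1.5/\sqrt n$.

*Step 2: $\bar\nu$ is near $\bar\nu'$.* By Lemma 2 and Jensen's inequality,
$$\mathbb E\,d(\bar\nu,\bar\nu')\le s\big(L/n+\sqrt{L/(2n)}\big)\le1/\sqrt n.$$

*Step 3: $Y$ is near $\bar\nu$.* We use Hoeffding's comparison [17, Prop. A.1.9]: for a finite population in a vector space, the expectation of a convex function of the sample sum is no larger without replacement than with replacement.

For a nonempty index set $S$, let $Y_S$ be the empirical distribution of $(X_j)_{j\in S}$. Given $Y$, these variables form a sample without replacement. The comparison and (A2), applied to the distribution $Y$, give $\mathbb E\|Y_S-Y\|\le|S|^{-1/2}$.

For $j\ge2$, put $U=Y_{\{1,\dots,j-1\}}$ and $V=Y_{\{j,\dots,n\}}$. By exchangeability, $\nu_j=\mathbb E[V\mid X_1,\dots,X_{j-1}]$. Since $U$ is a function of $X_1,\dots,X_{j-1}$, Jensen's inequality gives $\mathbb E\|\nu_j-U\|\le\mathbb E\|V-U\|$. Hence
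$$\mathbb E\|\nu_j-Y\|\le\mathbb E\|V-Y\|+2\,\mathbb E\|U-Y\|\le\frac1{\sqrt{n-j+1}}+\frac2{\sqrt{j-1}}.$$
The term $j=1$ is at most $1$. Averaging over $j$, and using $\sum_{l\le n}l^{-1/2}\le2\sqrt n-1$, gives $\mathbb E\,d(\bar\nu,Y)\le6/\sqrt n$.

By Steps 2 and 3 and Markov's inequality, $d(Y,\bar\nu')\le12/\sqrt n$ except with probability $7/12$. Since $7/12+1/e<1$, Step 1 shows that $d(Y,B[L])\le13.5/\sqrt n$ with positive $\nu$-probability. This contradicts $\nu(A)=1$. ∎

*Proof of (4).* If $L<2$, Pinsker's inequality gives $d(q,p)\le1/\sqrt n$. By (A2), $d(Y,p)\le5/\sqrt n$ with probability at least $4/5$, which suffices.

If $L\ge2$, choose $L_0\ge0$ with $L_0+w(L_0)=L$. By Lemma 1, some $\tilde q\in B[L_0]$ is within $1.5/\sqrt n$ of $q$. Apply Lemma 2 to $\tilde q$ with $s=1/w(L_0)$, obtaining $\ell$, $Z$ and $q'$ with $d(\tilde q,q')\le1/\sqrt n$.

Under $(q')^n$, the product $W=\prod_jZe^{s\ell(X_j)}$ has mean one. By Markov's inequality and (A2), the event
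$$A=\{W\le e,\ d(Y,q')\le3/\sqrt n\}$$
has $(q')^n$-probability at least $2/3-1/e>1/4$. On $A$,
$$\ln\frac{d(q')^n}{dp^n}=(1-s)\sum_j\ell(X_j)-n\ln Z\le\frac{1-n\ln Z}{s}\le w(L_0)+L_0=L.$$
Therefore $p^n(A)\ge e^{-L}/4$. On $A$ we have $d(Y,q)\le5.5/\sqrt n$. ∎

## Appendix B: Intersection of Kullback–Leibler Balls

The following is the classical geometric description of Chernoff information, together with a compactness argument that makes it independent of $d$.

**Lemma 4.** *For $0\le\rho<\infty$, the following are equivalent: (i) $\gamma_{ab}(\rho)=0$; (ii) $B_{p_a}(\rho)\cap B_{p_b}(\rho)\ne\emptyset$; (iii) $\rho\ge\chi_{ab}$.*

*Proof.* (i)⇒(ii). As sets of densities in $L^1(\mu)$, the balls are convex, closed and uniformly integrable. By the Dunford–Pettis theorem they are weakly sequentially compact. Take a sequence of pairs, one point from each ball, whose distances tend to zero, and pass to weak limits $q,q'$. Every $\phi\in\mathcal F$ has the same integral under $q$ and $q'$. So $q=q'$ by (A3).

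(ii)⇒(iii). Let $\psi(s)=\ln\int f_a^sf_b^{1-s}d\mu$. If $q$ lies in both balls, Jensen's inequality gives, for every $s\in(0,1)$,
$$-\psi(s)\le s\,\mathrm{KL}(q\|p_a)+(1-s)\,\mathrm{KL}(q\|p_b)\le\rho.$$

(iii)⇒(i). Here $\chi_{ab}<\infty$, and $\psi\ge-\chi_{ab}$ is convex and smooth on $(0,1)$. The law $q_s$ with density $e^{-\psi(s)}f_a^sf_b^{1-s}$ satisfies
$$\mathrm{KL}(q_s\|p_a)=(s-1)\psi'(s)-\psi(s),\qquad\mathrm{KL}(q_s\|p_b)=s\psi'(s)-\psi(s).$$
If $\psi'(s)=0$ for some $s$, both divergences equal $\chi_{ab}$. If $\psi'>0$ throughout, both have limit superior at most $\chi_{ab}$ as $s\downarrow0$, because $\psi'$ is nondecreasing. The case $\psi'<0$ is symmetric. Thus $\gamma_{ab}(\rho)=0$ for all $\rho>\chi_{ab}$, and by continuity also at $\rho=\chi_{ab}$. ∎
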